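# How Far Can a Parametric Network Simplex Path Be Straightened?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orlin (1983) solved the minimum cost network flow problem with $m$ rows in polynomially many pivots by moving the right-hand side from a shortest path problem to $b$ along a polygon that does not depend on the costs. We show how simple such a cost-independent curve can be. Let $b$ be integral with entries of absolute value at most $U$. Let the curve avoid the origin and consist of $k$ pieces, each in an affine subspace of dimension $D$, where $D\log U\le m^{1-\delta}$ for a fixed $\delta>0$. On the complete directed graph the best such curve needs $U^{\Theta(1/(kD))}$ pivots in the worst case, up to factors polynomial in $m$, provided that $U^{1/(kD)}$ is below a threshold of order $m^{\Omega(\log m/\log\log m)}$. In particular, for $m\le U\le 2^{m^{1-\delta}}$, a polynomial number of pivots requires $\Omega(\log U/\log m)$ line segments, and this order suffices.

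---

Our subject is the parametric solution of the linear program

$$\text{Minimize } cx\quad\text{subject to}\quad Ax=b,\ \ x\ge 0,\tag{1}$$

where $A$ is the vertex-edge incidence matrix of a directed graph on $\{0,\dots,m\}$ with the row of vertex $0$ deleted. The entries of $b$ are integers of absolute value at most $U$.

The networks of Zadeh (1973) show that moving the right-hand side along a straight line may cost exponentially many pivots. Orlin (1983) replaced the line by a polygon with $O(m\log U)$ segments, taken from the scaling method of Edmonds and Karp (1972), and obtained a polynomial bound. His polygon is computed from $b$ alone and works for every cost vector. Zadeh's example leaves open whether a better line, chosen with knowledge of $b$, would do as well. One might also try a few segments, a curve of low degree, or an arbitrary curve in a subspace of small dimension.

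This note gives one lower bound for all of these possibilities. Suppose that the curve starts at a shortest path problem, avoids the origin, is chosen independently of the costs, and has $k$ pieces of dimension $D$. If $D\log U\le m^{1-\delta}$, then in the worst case it requires at least

$$m^{-1}\min\left\{U^{\Omega(1/(kD))},\ m^{\Omega(\log m/\log\log m)}\right\}$$

bases. Scaling in a large radix matches the first term, up to the constant in the exponent and a polynomial factor. Thus in this range Orlin's polygon can be simplified to one segment for every $\log m$ bits of $b$. If the number of pivots is to remain polynomial, only a constant factor more can be saved.

The closest lower bounds that we know are those of Black (2024) and Black and Xue (2026). They construct general linear programs on which every choice of a single line is exponentially bad. Networks behave differently, since randomly perturbed segments give polynomial expected bounds for totally unimodular matrices (Brunsch and Röglin (2013), Dadush and Hähnle (2014)). Our bound limits the extent to which those segments can be replaced by a curve fixed in advance of the costs. It is not a bound on dual simplex methods in general, some of which are strongly polynomial for (1); see Orlin, Plotkin and Tardos (1993).

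## 2. Preliminaries: Routes and Prices

We take the graph of (1) to be the complete directed graph and the costs to be non-negative, so that every right-hand side has an optimum. Logarithms are binary, $\|\cdot\|$ is the maximum norm, and $[i..j]=\{i,\dots,j\}$. We identify a set $S$ with its incidence vector and write $p(S)=\sum_{i\in S}p_i$.

A right-hand side $p$ assigns the *supply* $p_i$ to vertex $i$, and the root takes up the balance. In a spanning tree, the flow on an edge is, up to sign, the total supply on the side away from the root. The *prices* of the tree are defined, up to an additive constant, by $\pi(j)-\pi(i)=c_{ij}$ for its edges $(i,j)$. The tree is *optimal* for $p$ if its flows are non-negative and

$$\pi(j)-\pi(i)\le c_{ij}\quad\text{for all edges }(i,j).\tag{2}$$

A *route* for $b\neq0$ is a continuous curve in $\mathbb R^m\setminus\{0\}$ that ends at $b$ and starts at a non-negative or non-positive vector. The starting problem is therefore a shortest path problem. A route has *type* $(k,D)$ if it is a concatenation of $k$ possibly constant pieces, each contained in an affine subspace of dimension at most $D$. Here $k,D\ge1$. A polygon with $k$ segments has type $(k,1)$. A spline with $k$ pieces of degree $D$ has type $(k,D)$, and so does a polygon with $kD$ segments.

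An algorithm *follows* a route if every point of the route has an optimal tree among the trees that the algorithm generates. Our lower bounds count these trees, and so they hold for every way of breaking ties.

The following lemma transfers an example from a small network to (1). Let $G$ be a directed graph with root $s$ and non-negative costs, and let $C>0$. Choose disjoint nonempty sets $S_v\subseteq[1..m]$ for the vertices $v\ne s$, and let $S_s$ be the rest of $[0..m]$. The *lifted cost* of an edge from $S_u$ to $S_v$ is $0$ if $u=v$, is the cost of $(u,v)$ if that is an edge of $G$, and is $2C$ otherwise.

**LEMMA 1.** *Let $T$ be an optimal tree of $G$ for supplies $y$. Suppose that its flows are at least $\tau>0$ and that its prices satisfy $\pi(s)=0$ and $\|\pi\|<C$. If*

$$\sum_{v\ne s}|p(S_v)-y_v|<\tau,\tag{3}$$

*then under the lifted costs every optimal tree for $p$ has price $\pi(v)$ throughout each $S_v$, up to a common additive constant.*

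**PROOF.** By (3), the flows of $T$ remain positive when the supplies are changed to $p(S_v)$. Send these flows between representatives of the sets, and balance each set along its edges of cost $0$. The prices $\pi(v)$ on $S_v$ satisfy (2) and are complementary to this flow, so the flow is optimal.

The prices of any optimal tree are constant on each $S_v$ by (2). They are also complementary to our flow, which fixes their differences along $T$. □

If $-p$ satisfies (3), we interchange $c_{ij}$ and $c_{ji}$ throughout and obtain the same conclusion with prices $-\pi$.

## 3. Scaling with Few Segments

We begin with the upper bound, which is a straightforward adaptation of Orlin's method to a large radix. A feasible tree is *strongly feasible* if all of its edges that point toward the root carry positive flow. By Theorem 1 of Orlin (1983), at most $m^2$ dual pivots turn an optimal tree into a strongly feasible optimal tree, unless some cut offers no entering edge. That exception cannot occur in the complete graph.

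**THEOREM 1.** *Let $b\neq0$ be integral with $\|b\|\le U$, and let $\ell$ be a positive integer. There is a polygonal route for $b$ with at most $\ell$ segments that, for every cost vector, can be followed from any optimal starting tree with at most $4\ell m^4U^{2/\ell}$ pivots.*

**PROOF.** If $b\le0$, take the constant route. Otherwise let $r=\lfloor U^{1/\ell}\rfloor+1$, and join the points $r^j\lceil b/r^j\rceil$ for $j=\ell,\ell-1,\dots,0$. The first point is non-negative because $r^\ell>U$. A positive coordinate of $b$ is positive along the whole polygon, which is therefore a route.

Up to a positive factor, each segment has the form $y-\theta w$ for $\theta\in[0,1]$, with $y$ integral and $w\in[0..r-1]^m$. As $\theta$ grows, only flows toward the root can decrease. A strongly feasible tree thus permits a positive step. The step ends at $\theta=1$ or at a fraction $y(S)/w(S)$ with denominator less than $mr$.

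Hence strong feasibility has to be restored at most $(mr)^2$ times on each segment, at a cost of at most $m^2$ pivots each time. Finally, $r\le2U^{1/\ell}$. □

## 4. A Network That Withstands a Common Drift

In Zadeh's networks only the source and the sink have varying supplies. Along an arbitrary route every supply may vary. We therefore need an example in which all of the other supplies are allowed to drift at a common rate.

Like the constructions of Zadeh (1973) and of Carstensen (1983), ours runs through one smaller example many times. Between runs, auxiliary vertices restore the supply lost to the drift.

Henceforth $K=2^B$, where the integer $B$ exceeds a sufficiently large absolute constant.

**THEOREM 2.** *Let $d\ge0$ be an integer with $(2B+1)^d\le K$, and let $\varepsilon\in\{0,1\}$. Let $\gamma_0,\dots,\gamma_d$ be positive reals with $\gamma_i\ge K^8\gamma_{i-1}$. There exist*

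- *a directed graph $G$ with a root $s$, a sink $t$, a set $I$ of at most $K^2$ other vertices, and integer costs in $[0,(9K)^d]$,*
- *an integer $W\in[K^5,K^6]$, and*
- *numbers $\beta_v=\sum_{i=1}^d n_{vi}\gamma_i$ for $v\in I$, with integers $|n_{vi}|\le K^7$,*

*for which the supplies*

$$y_t=-W\lambda,\qquad y_v=\beta_v-\varepsilon\lambda\quad(v\in I)\tag{4}$$

*have the following property. For each of $K^d$ values $\lambda\in(0,8K\gamma_d]$ there is an optimal tree with all flows at least $K^5\gamma_0$. The prices of these trees, normalized by $\pi(s)=0$, are pairwise distinct and satisfy $\|\pi\|<(9K)^d$.*

**PROOF.** For $d=0$, take the single edge $(s,t)$ of cost $0$, with $W=K^5$ and $\lambda=\gamma_0$.

For $d\ge1$, let primes denote the objects constructed for $d-1$. Put

$$\gamma=\gamma_d,\qquad L=W'\gamma,\qquad C=(9K)^{d-1},\qquad W=(1+\varepsilon B)W'-\varepsilon(2K+2).$$

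We add to $G'$ a new root $s$, a new sink $t$, and vertices $z_i,u_i,\hat u_i,w_i,\hat w_i$ for $i\in[1..K]$. We also add a *helper* $a(v,h,\sigma)$ for each $v\in I'$, $h\in[0..B-1]$ and $\sigma\in\{0,1\}$. Write $i-1=\sum_h i_h2^h$ in binary. Table 1 gives the new edges and the numbers $\beta$.

| Vertex | $\beta$ | New edges and their costs |
|---|---|---|
| $s'$ | $(2-K)L$ | |
| $t'$ | $2L$ | |
| $z_i$ | $L$ | $(z_i,s')$: $C$; $\ (s',z_i)$: $C$ |
| $u_i$ | $4L$ | $(u_i,z_i)$: $0$; $\ (u_i,t)$: $(4i-2)C$ |
| $\hat u_i$ | $4L$ | $(\hat u_i,t')$: $0$; $\ (\hat u_i,t)$: $4iC$ |
| $w_i$ | $-4L$ | $(z_i,w_i)$: $0$; $\ (s,w_i)$: $(4i-2)C$ |
| $\hat w_i$ | $-4L$ | $(t',\hat w_i)$: $0$; $\ (s,\hat w_i)$: $4iC$ |
| $v\in I'$ | $\beta'_v+(6\varepsilon-9BK)\gamma$ | |
| $a=a(v,h,\sigma)$ | $(9K+8\varepsilon\sigma2^h)\gamma$ | $(a,v)$: $0$; $\ (a,z_i)$: $0$ whenever $i_h\ne\sigma$ |

*Table 1. The data of $G$.*

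The coefficients $n_{vi}$ and the costs obey the stated bounds. Since $W'\le W\le(B+1)W'$, we have $K^5\le W\le K^5(B+1)^d\le K^6$. The recurrence $|I|=(2B+1)|I'|+5K+2$ gives $|I|\le K(2B+1)^d\le K^2$.

Fix $j\in[1..K]$ and one of the $K^{d-1}$ values $\lambda'$, with its tree $T'$ and prices $\pi'$. Let

$$\lambda=\frac{(8j-2)\gamma+\lambda'}{1+\varepsilon B}.\tag{5}$$

The growth of the $\gamma_i$ implies

$$W'\lambda'\le\gamma,\qquad|\beta'_v|\le\gamma,\qquad0<\lambda\le8K\gamma.\tag{6}$$

Let $T$ be the spanning tree formed by $T'$ and the edges of Table 2.

| Edges | Nominal flow |
|---|---|
| $(u_i,t)$ for $i\le j$; $\ (t',\hat w_i)$ for $i\ge j$ | $4L$ |
| $(\hat u_i,t),\ (s,w_i),\ (s,\hat w_i)$ for $i<j$ | $4L$ |
| $(u_i,z_i),\ (\hat u_i,t'),\ (z_i,w_i)$ for $i>j$ | $4L$ |
| $(\hat u_j,t),\ (\hat u_j,t'),\ (s,w_j),\ (z_j,w_j)$ | $2L$ |
| $(s',z_j)$; $\ (z_i,s')$ for $i\ne j$ | $L$ |
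| from $a(v,h,\sigma)$ to $v$ if $\sigma=j_h$, and to $z_j$ otherwise | $0$ |

*Table 2. The edges of $T-T'$.*

We will establish three claims about $T$ under the supplies (4).

(7.1) The edges of $T'$ carry the same flows as they do in $G'$ at $\lambda'$.

(7.2) Every other edge of $T$ carries at least $\gamma$.

(7.3) The prices of $T$ satisfy (2), and any two of them differ by less than $9KC$.

These claims complete the induction. They show that $T$ is optimal and has the required flows and prices. Moreover, the prices determine $\pi'$, by restriction to $G'$. They also determine $j$, which is the only index with $\pi(z_j)>\pi(s')$. We therefore obtain $K^d$ distinct price vectors.

To prove (7.1), delete the edges of $T'$ from $T$. Each component contains exactly one vertex of $G'$. The component of $v\in I'$ consists of $v$ and the $B$ helpers $a(v,h,j_h)$. By (5), its total supply is

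$$\beta'_v+6\varepsilon\gamma+8\varepsilon(j-1)\gamma-\varepsilon(B+1)\lambda=\beta'_v-\varepsilon\lambda'.$$

The component of $t'$ consists of $t$ and the $2K+2$ vertices $t'$, $\hat u_1,\dots,\hat u_K$, $u_1,\dots,u_j$, $\hat w_j,\dots,\hat w_K$. Its total supply is

$$(8j-2)L-\bigl(W+\varepsilon(2K+2)\bigr)\lambda=-W'\lambda'.$$

The component of $s'$ contains the root. This proves (7.1).

We turn to (7.2). A helper is a leaf with supply at least $9K\gamma-\lambda\ge\gamma$, so its edge carries at least $\gamma$. For the other edges we compare (4) with *nominal* supplies. These are $-(8j-2)L$ at $t$, zero at the helpers and on $I'$, and $\beta$ at the remaining vertices of $I$. They produce the flows of Table 2 and zero flow on $T'$.

By (6), the true and nominal supplies differ by at most $10BK\gamma$ at each vertex of $I$. At $t$ they differ by $|W'\lambda'-\varepsilon(2K+2)\lambda|\le17K^2\gamma$. The sum of the differences is at most $K^4\gamma$, whereas $L\ge K^5\gamma$. This proves (7.2).

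For (7.3), normalize the prices by $\pi(s')=0$. Then $\pi=\pi'$ on $G'$, where all prices have absolute value less than $C$. In addition,

$$\pi(z_j)=C,\quad\pi(z_i)=-C\ \ (i\ne j),\quad\pi(t)=\pi(t')+4jC,\quad\pi(s)=(3-4j)C.$$

Thus (2) holds in $G'$ and on the edges between $s'$ and the $z_i$. Every other edge leaves a helper, a $u_i$ or a $\hat u_i$, or enters a $w_i$ or a $\hat w_i$. In the first three cases, (2) says that the tree edges at that vertex maximize the price of the head minus the cost. In the last two it says that they minimize the price of the tail plus the cost. We compare these values.

- At $a(v,h,\sigma)$ with $\sigma\ne j_h$, the best head is $z_j$. If $\sigma=j_h$, there is no edge to $z_j$, and the best head is $v$.
- At $u_i$, the edge to $z_i$ has value $\pm C$. The edge to $t$ has value $\pi(t')+(4(j-i)+2)C$, which is above $C$ for $i\le j$ and below $-C$ for $i>j$.
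- At $\hat u_i$, the edges to $t'$ and $t$ have values $\pi(t')$ and $\pi(t')+4(j-i)C$.
- At $w_i$, the edges from $z_i$ and $s$ have values $\pi(z_i)$ and $(4(i-j)+1)C$.
- At $\hat w_i$, the edges from $t'$ and $s$ have values $\pi(t')$ and $(4(i-j)+3)C$.

In every case Table 2 selects the best edges. All prices have absolute value at most $(4K+1)C$, and (7.3) follows. □

## 5. The Lower Bound for Arbitrary Routes

We now give a vector $b$ such that every route of type $(k,D)$ for $b$ passes close to the supplies (4), once its coordinates are suitably grouped. Given $k$, $D$, $K$ and $d$, put

$$Q=K^{10},\qquad Z=Q^d,\qquad H=500dD,\qquad M=kH,\qquad R=K^{17}D,$$

and assume that

$$(2B+1)^d\le K,\qquad 2KR(M+1)\le m\le Z.\tag{8}$$

In particular $1\le d\le B$. The vector $b$ has $R$ disjoint *blocks* of coordinates. For each *level* $l\in[0..M]$, every block has $K$ coordinates equal to $Q^l$ and $K$ coordinates equal to $-Q^l$. Coordinates outside the blocks are zero. We number the coordinates so that $b_1=Q^M$.

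**THEOREM 3.** *Assume (8). For every route of type $(k,D)$ for this vector $b$, there are integer costs in $[0,2(9K)^d]$ under which any algorithm following the route generates at least $K^d$ trees.*

We prove the theorem by means of four lemmas. The first finds a single piece of the route that approaches $b$ through many levels. Positive multiples of a right-hand side have the same optimal trees, so we are free to rescale points.

**LEMMA 2.** *There are an integer $\alpha\in[0..M-H]$, a vector $q$, a subspace $F\subseteq\{e:e_1=0\}$ of dimension at most $D$, and a continuous map $e:[0,1]\to F$ such that*

$$\|q-b\|\le Q^\alpha,\qquad e(0)=0,\qquad\|e(1)\|\ge Q^{\alpha+H-2},$$

*and each $q+e(\theta)$ is a positive multiple of a point of the route.*

**PROOF.** For $p_1>0$, let $\nu(p)=Q^Mp/p_1$ and $\rho(p)=\min\{Q^M,\|\nu(p)-b\|\}$. For $p_1\le0$, let $\rho(p)=Q^M$. Near a nonzero point with $p_1=0$, the function $\rho$ is identically $Q^M$. Hence $\rho$ is continuous away from the origin.

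Let $p^0,\dots,p^k=b$ be the endpoints of the pieces. Since $p^0\ge0$ or $p^0\le0$, and $b$ has an entry $-Q^M$, we have $\rho(p^0)=Q^M$. Also $\rho(p^k)=0$. Let $j$ be the least index with $\rho(p^j)<Q^{(k-j)H}$, and let $\alpha=(k-j)H$. Then $j\ge1$ and $\rho(p^{j-1})\ge Q^{\alpha+H}$.

Trace the $j$-th piece backward from $p^j$ until $\rho$ first equals $Q^{\alpha+H-1}$. On this portion $\rho<Q^M$, so $\nu$ is defined. Write the image of the portion under $\nu$ as $q+e(\theta)$, with $q=\nu(p^j)$. Then $\|e(1)\|\ge Q^{\alpha+H-1}-Q^\alpha\ge Q^{\alpha+H-2}$.

The linear span of the piece has dimension at most $D+1$ and contains $q$, whose first coordinate is nonzero. Its intersection with $\{e:e_1=0\}$ is the required $F$. □

For $f\in\mathbb R^m$ define $|f|_F=\max\{|f\cdot e|:e\in F,\ \|e\|\le1\}$. This induces a norm on the dual of $F$, and every $S\subseteq[1..m]$ has $|S|_F\le m\le Z$. Let $\eta=Z^{-10}$. By the usual volume argument, a ball of radius $Z$ in this norm can be partitioned into at most $(1+4Z/\eta)^D\le Z^{12D}$ parts of diameter at most $\eta$. We may therefore color the subsets of $[1..m]$ with at most $Z^{12D}$ colors so that

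$$|X-Y|_F\le\eta\quad\text{whenever $X$ and $Y$ have the same color.}\tag{9}$$

Call level $l$ *good* for a block if there are sets $X,Y$ of positive coordinates of that block, of the same color, with

$$Q^l/2\le b(X)-b(Y)\le KQ^l.\tag{10}$$

Otherwise call it *bad* for the block.

**LEMMA 3.** *There are levels $l_0<\dots<l_{2d}<l_0+6d$, each good for at least $R/2$ blocks, such that $\Delta=Q^{l_0}$ satisfies*

$$mQ^\alpha\le\Delta,\qquad Z^8\Delta\le\|e(1)\|.\tag{11}$$

**PROOF.** Fix a block, and order its positive coordinates within each level. Form a set by taking an initial segment of between $0$ and $K-1$ of these coordinates from each bad level.

Two different sets of this kind, taken in the proper order, satisfy (10) at the highest level $l$ where they differ. Indeed, the lower levels contribute at most $(K-1)Q^l/(Q-1)\le Q^l/2$. Since $l$ is bad, the two sets have different colors. There are at most $Z^{12D}=K^{120dD}$ colors, so the block has at most $120dD$ bad levels.

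Now consider the $480dD$ consecutive levels starting at $\alpha+d$. At most a quarter of them are bad for any one block. Hence at least half of them are good for $R/2$ or more blocks. Divide the range into intervals of length $6d$. Some interval contains at least $3d\ge2d+1$ such levels.

Finally, $\alpha+d\le l_0$ and $l_0+8d\le\alpha+489dD\le\alpha+H-2$, which gives (11). □

The next lemma produces many disjoint sets whose supplies drift together and whose initial supplies can be prescribed. A *sunflower* is a family of sets whose pairwise intersections all equal one set, its kernel. We use the following theorem of Bell, Chueluecha and Warnke (2021), which refines that of Alweiss, Lovett, Wu and Zhang (2021).

> There is an absolute constant $c_1$ such that, for $r,g\ge2$, every family of at least $(c_1r\log g)^g$ distinct $g$-element sets contains a sunflower with $r$ members.

The use of sunflowers to find disjoint sets with equal sums goes back to Erdős and Sárközy (1992).

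**LEMMA 4.** *Let $S_0$ be a set of at most $Q+1$ coordinates. There are a vector $\varphi$ and numbers $\gamma_0,\dots,\gamma_{2d}$ with*

$$\gamma_0\ge\Delta/2,\qquad\gamma_i\ge K^8\gamma_{i-1},\qquad\gamma_{2d}\le Z^7\Delta\tag{12}$$

*that have the following property. For any list of at most $2K^6$ vectors $n_v\in[-K^7..K^7]^{2d+1}$, there are disjoint nonempty sets $S_v\subseteq[1..m]\setminus S_0$ such that*

$$\sum_v\Bigl|(q+e)(S_v)-\sum_{i=0}^{2d}n_{vi}\gamma_i-\varphi\cdot e\Bigr|\le3\Delta\tag{13}$$

*for all $e\in F$ with $\|e\|\le Z^8\Delta$.*

**PROOF.** Discard the blocks that meet $S_0$. From the others form $N=K^{16}D$ disjoint *units*. A unit has one block for each $i\in[0..2d]$, and level $l_i$ is good for that block. The units can be chosen greedily, since $R/2-(Q+1)\ge(2d+1)N$.

In the $i$-th block of each unit, fix $X$ and $Y$ of the same color satisfying (10) with $l=l_i$. Call $b(X)-b(Y)$ the *step* of the block. Choose sets $\bar X,\bar Y$ of negative coordinates of the block with $b(\bar X)=-b(X)$ and $b(\bar Y)=-b(Y)$. The block can serve as either kind of switch in Table 3.

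| Switch | Off | On |
|---|---|---|
| positive | $Y\cup\bar Y$ | $X\cup\bar Y$ |
| negative | $X\cup\bar X$ | $Y\cup\bar X$ |

*Table 3. The coordinates contributed by a block.*

An off switch has $b$-sum zero. Turning it on adds or subtracts the step, according to its sign. By (9), doing so changes the incidence vector by at most $\eta$ in $|\cdot|_F$.

For a set $P$ of units, let $\gamma_i(P)$ be the sum of the steps of their $i$-th blocks. Let $O^+(P)$ be the union of the positive off sets of all their blocks, and define $O^-(P)$ from the negative off sets in the same way. Put $g=KD$. If $|P|\le g$, then $0\le\gamma_i(P)\le gKQ^{l_{2d}}\le Z^7\Delta$.

Classify the $g$-element sets $P$ by the colors of $O^+(P)$ and $O^-(P)$ and by the integers $\lfloor Z\gamma_i(P)/\Delta\rfloor$. Since $d\le B$ and $B$ is large, the number of classes is at most

$$Z^{24D}(Z^8+1)^{2d+1}\le Z^{51dD}=2^{510Bd^2D}\le2^g.$$

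Some class therefore has at least $(N/(2g))^g=(K^{15}/2)^g$ members. As $\log g\le\log Z\le10B^2$, this class contains a sunflower with $K^{14}$ members.

Removing the kernel leaves $K^{14}$ disjoint *petals* of a common size $g'\ge1$. Fix one petal $P_1$. The kernel cancels in differences, so every petal $P$ satisfies

$$|O^\pm(P)-O^\pm(P_1)|_F\le\eta,\qquad|\gamma_i(P)-\gamma_i(P_1)|\le\Delta/Z.\tag{14}$$

Define $\gamma_i=\gamma_i(P_1)$ and $\varphi=K^7\bigl(O^+(P_1)+O^-(P_1)\bigr)$. Then $g'Q^{l_i}/2\le\gamma_i\le g'KQ^{l_i}$, and (12) follows.

Give each $v$ its own $2K^7$ petals. This uses at most $4K^{13}$ petals in all. In $K^7$ of them use every block as a positive switch, and in the other $K^7$ use every block as a negative switch. For each $i$, select $|n_{vi}|$ of the petals whose sign is that of $n_{vi}$, and turn on the $i$-th switch in each of their units. Leave all other switches off. Let $S_v$ be the union of the resulting sets. It is nonempty, since a negative switch always contributes $\bar X\ne\emptyset$.

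The numbers of petals and of blocks are both at most $m\le Z$. By (11), (14) and (9),

$$\sum_v|(q-b)(S_v)|\le\Delta,\qquad\sum_v\Bigl|b(S_v)-\sum_in_{vi}\gamma_i\Bigr|\le\Delta,\qquad\sum_v|S_v-\varphi|_F\le2m\eta.$$

Since $2m\eta Z^8\Delta\le\Delta$, these inequalities give (13). □

The last lemma provides a sink when the common drift $\varphi\cdot e$ is small.

**LEMMA 5.** *If $e_1=0$, there is a set $S$ with $|S|\le Q+1$, $b(S)=0$ and $|e(S)|\ge\|e\|/3$.*

**PROOF.** Let $\psi$ be the maximum of $|e(S)|$ over the sets with $|S|\le Q+1$ and $b(S)=0$. If $b_i=0$, then $|e_i|\le\psi$. If $b_i=-b_j\ne0$, then $|e_i+e_j|\le\psi$. Consequently $|e_i-e_j|\le2\psi$ whenever $b_i=b_j\ne0$. Since $e_1=0$, we get $|e_i|\le3\psi$ on level $M$.

Suppose that this bound holds on level $l+1$, and let $i$ be on level $l$. Take $Q$ coordinates of value $b_i$, including $i$, and one coordinate of value $-Qb_i$. This set has $b$-sum zero, so

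$$Q|e_i|\le\psi+3\psi+2(Q-1)\psi\le3Q\psi.$$

By downward induction, $\|e\|\le3\psi$. □

**PROOF OF THEOREM 3.** By (11), we may stop the curve $e(\theta)$ when its norm first equals $Z^8\Delta$. Call this last point $e^*$. Let $S_0$ be the set that Lemma 5 gives for $e^*$, and apply Lemma 4. There are two cases.

*Case 1: $|\varphi\cdot e(\theta)|\ge8K\gamma_d$ for some $\theta$.* Choose $\omega\in\{1,-1\}$ so that $\omega\varphi\cdot e(\theta)\le-8K\gamma_d$ at this point. Take the network of Theorem 2 for $\varepsilon=1$ and $\gamma_0,\dots,\gamma_d$.

For each $v\in I$, give Lemma 4 the coefficient vector of $\omega\beta_v$, padded with zeros. Give it also $W$ zero vectors, and let $S_t$ be the union of the corresponding $W$ sets. The list has at most $K^2+K^6\le 2K^6$ entries.

For each of the $K^d$ values $\lambda$, continuity gives a $\theta$ with $\omega\varphi\cdot e(\theta)=-\lambda$. Put $p=q+e(\theta)$. By (13), the supplies (4) satisfy

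$$\sum_{v\ne s}|\omega p(S_v)-y_v|\le3\Delta<K^5\gamma_0.$$

*Case 2: $|\varphi\cdot e(\theta)|<8K\gamma_d$ for all $\theta$.* Choose $\omega\in\{1,-1\}$ so that $\omega e^*(S_0)\le-Z^8\Delta/3$. Take the network of Theorem 2 for $\varepsilon=0$ and the sequence $\gamma_d,\dots,\gamma_{2d}$. Its trees have flows at least $K^5\gamma_d$. For $v\in I$, obtain $S_v$ from the coefficient vector of $\omega\beta_v$ as before. Let $S_t=S_0$.

Each of the $K^d$ values $\lambda$ satisfies $W\lambda\le8K^7\gamma_{2d}\le Z^8\Delta/3$. By continuity there is a $\theta$ at which the sum of $\omega e(\theta)$ over $S_0$ equals $-W\lambda$. Put $p=q+e(\theta)$. Since $b(S_0)=0$, we have $|q(S_0)|\le mQ^\alpha\le\Delta$. Together with (13), this gives

$$\sum_{v\ne s}|\omega p(S_v)-y_v|\le4\Delta+K^2\cdot8K\gamma_d<K^5\gamma_d.$$

In both cases, lift the costs with $C=(9K)^d$, and interchange $c_{ij}$ and $c_{ji}$ if $\omega=-1$. These costs do not depend on $\lambda$. By Lemma 1, the route has $K^d$ points at which the optimal prices are uniquely determined and pairwise distinct. No tree is optimal at two of them. □

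It remains to choose $K$ and $d$.

**THEOREM 4.** *There are absolute constants $c_0,\mu_0>0$ with the following property. Suppose that $U\ge2$ and $\mu=m/(D\log U)\ge\mu_0$, and let $k\ge1$. There is an integral $b\ne0$ with $\|b\|\le U$ such that, for every route of type $(k,D)$ for $b$, some non-negative integer costs of $O(\log^2m)$ bits force every algorithm following the route to generate at least*

$$\frac1m\min\left\{U^{1/(5000kD)},\ \mu^{c_0\log\mu/\log\log\mu}\right\}\tag{15}$$

*trees.*

**PROOF.** Let

$$B=\Bigl\lfloor\frac{\log\mu}{18}\Bigr\rfloor,\qquad d=\Bigl\lfloor\min\Bigl\{\frac{\log U}{5000kDB},\ \frac B{\log(2B+1)}\Bigr\}\Bigr\rfloor.$$

For suitable $c_0$ and $\mu_0$, the quantity (15) is at most $K^{d+1}/m$. Also $K\le m^{1/18}$. If $K^{10d}<m$, then $K^{d+1}<m$ and there is nothing to prove.

Otherwise $m\le Z$. The choice of $d$ gives $(2B+1)^d\le K$ and $Q^M\le U$. Hence $2(M+1)\le10BM\le\log U$, and

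$$2KR(M+1)\le K^{18}D\log U\le m.$$

Thus (8) holds, and Theorem 3 gives $K^d\ge K^{d+1}/m$ trees. The costs have $O(dB)=O(\log^2m)$ bits. □

### Routes with Polynomially Many Pivots

**COROLLARY.** *Fix $\delta>0$ and $\kappa\ge1$, and let $m$ be sufficiently large. Suppose that $U\ge2$ and $D\log U\le m^{1-\delta}$. If every integral $b\ne0$ with $\|b\|\le U$ has a route of type $(k,D)$ that can be followed with at most $m^\kappa$ trees for every cost vector, then*

$$kD\ge\frac{\log U}{5000(\kappa+1)\log m}.$$

*Conversely, if $kD\ge\log U/\log m$, then every such $b$ has a route of type $(k,D)$ that can be followed with $O(m^7)$ pivots for every cost vector.*

**PROOF.** Here $\mu\ge m^\delta$, so the second term in the minimum in (15) exceeds $m^{\kappa+1}$. The first term must therefore be at most $m^{\kappa+1}$. For the converse, apply Theorem 1 with $\ell=\lceil\log U/\log m\rceil$, which is at most $\min\{kD,m\}$. □

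The case $D=1$ is the result on polygons stated in the abstract.

The case $k=1$ shows that, for $\log U\le m^{1/2-\delta}$, routes with a polynomial pivot bound must in the worst case span $\Omega(\log U/\log m)$ dimensions, whatever their shape. (If $D\ge\log U$ this is immediate, and otherwise the corollary applies.) The same lower bound therefore holds for the degree of a route given by polynomials.

### On Unrestricted Right-Hand Sides

If $U$ is not restricted, the corollary shows that $m^{1-o(1)}$ segments are needed for a polynomial number of pivots. On the other hand, $m+1$ segments always suffice.

To see this, consider the system that requires $p(S)\ge1$, $p(S)=0$ or $p(S)\le-1$ according to the sign of $b(S)$, for all $S\subseteq[1..m]$. A large multiple of $b$ satisfies it, and the singleton constraints ensure that it has a vertex. By Cramer's rule, a positive multiple $\tilde b$ of this vertex is integral with $\|\tilde b\|\le m!$.

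Theorem 1 with $\ell=m$ reaches $\tilde b$ in $O(m^7)$ pivots. The segment from $\tilde b$ to $b$ changes the sign of no subset sum, and so it requires no pivot.

### Some Concluding Remarks

The lower bound does not depend on ties among the costs. A tree that violates (2) still does so after a sufficiently small perturbation of the costs, so such a perturbation creates no new optimal trees.

The origin has to be excluded from routes, because every dual feasible tree is optimal there. Two segments meeting at the origin would place no restriction on the dual pivots in between. The order of the quantifiers also matters. The route may depend on $b$ in any way, but the costs are chosen after the route. We prove nothing about routes that adapt to the costs or to the current tree, or that are drawn at random after the costs are fixed.

Theorems 1 and 4 leave the constant in the exponent between $1/5000$ and $2$. We do not claim that the second term of (15) is sharp. We have also not determined whether unrestricted right-hand sides force routes to span $m^{1-o(1)}$ dimensions. Our argument gives this many segments, but only $m^{1/2-o(1)}$ dimensions.
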